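# A Logarithmic Euler Identity for Analytic Valleys and the Scaling Law of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and Gore (2025) suggested that gradient noise in a narrowing valley creates a Zeno paradox for every optimizer, and that scaling laws may result from it. We determine the cost of this paradox in bounded real-analytic valleys. The key is a new property of analytic functions: each such $f$ admits a potential $V$ with log-Lipschitz gradient such that $\langle\nabla V,\nabla f\rangle=f\log(1/|f|)+O(|f|)$. This potential plays the role of the squared distance in convex optimization. With any unbiased noise of bounded variance, plain SGD reaches excess loss $o(T^{-1/2})$ in every bounded analytic valley, whereas bounds based on the Łojasiewicz inequality degrade to $T^{-1/3}$. At an isolated minimum of order $p>2$ it reaches $T^{-p/(2p-2)}$, which is locally minimax optimal among all optimizers up to a constant. Iterates that approach local minima also converge for all learning rates $t^{-\gamma}$ with $\gamma>1/2$. This threshold is sharp, and earlier results required $\gamma>2/3$.

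## 1 Introduction

Training losses are often pictured as valleys with steep walls and a gently sloping floor. Noise pushes the parameters against the walls. Where the valley narrows or bends, the walls push back along the floor, and this entropic force can oppose the gradient.

Liu et al. (2025) drew a general conclusion from this picture. Going deeper requires a smaller learning rate, which in turn slows progress along the floor. They compared the situation to Zeno's paradox and proposed it as a dynamical origin of scaling laws. This raises two questions. How small must the learning rate be? Can a better optimizer change the resulting exponent?

The standard theory is pessimistic. It uses the Łojasiewicz inequality $|\nabla L|\ge c(L-L^*)^{\vartheta}$ and takes the loss as a Lyapunov function. Reaching loss $\varepsilon$ then requires a learning rate of order $\varepsilon^{2\vartheta}$, and the rate is $T^{-1/(4\vartheta-1)}$ (Fontaine et al., 2021; Fatkhullin et al., 2022). For convex losses a learning rate of order $\varepsilon$ suffices. We show that it suffices for analytic losses too.

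| Setting | From the Łojasiewicz inequality | This paper |
|---|---|---|
| Any bounded analytic valley | $T^{-1/3}$ as $\vartheta\to1$ | $(T\log T)^{-1/2}$ |
| Isolated minimum of order $p>2$ | at best $T^{-p/(3p-4)}$ | $T^{-p/(2p-2)}$, optimal |
| Iterates converge at minima, $\eta_t\propto t^{-\gamma}$ | $\gamma>2/3$ | $\gamma>1/2$, sharp |

Section 2 describes the landscapes and states the Euler identity. Section 3 gives its consequences for training. We review related works in Section 4 and return to the physical picture in Section 5. The proofs are in the appendices.

Our results concern both the **geometry of loss landscapes** and the **limits of optimizers**. They need no convexity, no manifold of minimizers and no assumption on the shape of the noise covariance.

## 2 Methods

### 2.1 Picture of loss landscapes

Let $L:\mathbb R^d\to\mathbb R$ be real-analytic. Examples include squared and cross-entropy losses on finite datasets, for networks built from linear layers, GELU and softmax attention.

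A **valley** is a compact connected component $\mathcal U$ of a sublevel set $\{L\le a\}$, such that $L^*:=\min_{\mathcal U}L<a$ and every critical point in $\mathcal U$ has value $L^*$. Its floor may bend, branch and pinch, and its minimizers may form a singular set. Every strict local minimizer lies in a valley, because an analytic function has finitely many critical values on a compact set.

If the minimizer $\theta^*\in\mathcal U$ is unique, Puiseux's theorem gives a rational $p\ge2$ with
$$\min_{|\theta-\theta^*|=r}L(\theta)-L^*\asymp r^p\qquad(r\to0).$$
We call $p$ the **order** of the minimum. The nondegenerate case is $p=2$.

We use three functions, each extended by zero at zero. The first applies to both scalars and vectors:
$$\ell(z)=z\log\frac1{|z|},\qquad \omega(r)=\int_0^r\ell(s)\,ds,\qquad \varphi(r)=r\log\Big(e+\frac1r\Big).$$

### 2.2 Toy model

The convex analysis of SGD rests on the inequality $\langle\nabla V,\nabla L\rangle\ge L-L^*$ for $V=\frac12|\theta-\theta^*|^2$. Curved valleys break it. For $L=(v^2-u^4)^2$ and $\theta^*=0$, the left side is negative when $u^4<v^2<2u^4$. A useful potential must have its gradient tangent to both floors $v=\pm u^2$.

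Logarithmic weights make this possible. A field moving along the upper floor with horizontal speed $\ell(u)$ has vertical speed $\ell(u^2)$. At displacement $z$ from that floor, add the vector $\ell(z)$. On the lower floor the vertical speed becomes
$$\ell(u^2)+\ell(-2u^2)=-\ell(u^2)+O(u^2).$$
Up to an error of the size of the gap, this is what tangency to the lower floor requires. Moreover, the added vector is a gradient, namely that of $\omega(|z|)$.

The same weights solve the wall term $L=u^2v^2$ of the toy loss of Liu et al. (2025) exactly. With $V=\omega(|u|)+\omega(|v|)$ we have $\langle\nabla V,\nabla L\rangle=L\log(1/L)$.

### 2.3 Euler potential

Euler's identity says that a homogeneous function is proportional to its derivative along the radial field. Our main theorem is a version for all analytic functions.

**Theorem 1 (Logarithmic Euler identity).** *Let $f$ be real-analytic near a closed ball $\mathcal B\subset\mathbb R^d$, and let $o\in\mathcal B$. There are a compactly supported $V\in C^1(\mathbb R^d)$ and a constant $C$ such that*
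$$\Big|\langle\nabla V(x),\nabla f(x)\rangle-f(x)\log\frac1{|f(x)|}\Big|\le C|f(x)|\qquad(x\in\mathcal B),\tag{1}$$
$$|\nabla V(x)-\nabla V(y)|\le C\varphi(|x-y|)\qquad(x,y\in\mathbb R^d),\tag{2}$$
$$\big|V(x)-\omega(|x-o|)\big|\le C|x-o|^2\qquad(x\in\mathcal B).\tag{3}$$

The proof in Appendix A starts from $\omega(|x-o|)$ and corrects it near finitely many smooth pieces, in order of increasing dimension. It is essential that the field in (1) is a gradient. This is why zero-mean noise changes $V$ on average only at second order.

## 3 Convergence analysis

**Definition (Stochastic gradient protocol).** The iterates are $\theta_{t+1}=\theta_t-\eta_tg_t$, with deterministic $\eta_t>0$. Given the past $\mathcal F_t$,
$$\mathbb E[g_t\mid\mathcal F_t]=\nabla L(\theta_t),\qquad \mathbb E[|g_t|^2\mid\mathcal F_t]\le G(\theta_t)^2,$$
where $G$ is locally bounded. The run *starts in* $\mathcal U$ if $\theta_0\in\mathcal U$ is fixed and $L(\theta_0)<a$.

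The noise may be anisotropic, degenerate, heavy-tailed and dependent on the whole history. Constants may depend on $L$, $\mathcal U$, $\theta_0$ and the noise bound.

**Theorem 2 (Scaling law).** *Start in a valley $\mathcal U$ and take $T$ steps with constant learning rate $\eta$. Let $\tau$ be an independent uniform integer in $[T/2,T)$. Suppose that either*

*(a) $\eta=(T\log T)^{-1/2}$; or*

*(b) the minimizer is unique, of order $p>2$, and $\eta=T^{-p/(2p-2)}$.*

*For every $\delta>0$ there is $C$ such that, for all large $T$, with probability at least $1-\delta$,*
$$\theta_\tau\in\mathcal U\qquad\text{and}\qquad L(\theta_\tau)-L^*\le C\eta .$$

The rate in (b) is optimal at each individual loss. An optimizer could have one fixed minimizer built in, so optimality must be measured against nearby losses. We use the tilts $L_b(\theta)=L(\theta)-\langle b,\theta-\theta^*\rangle$.

**Theorem 3 (Optimality).** *Suppose the minimizer in $\mathcal U$ is unique, of order $p>2$. Let gradients carry independent $N(0,\sigma^2I)$ noise, with $\sigma>0$. There is $c>0$ such that for all large $T$ there is a vector $b_T$ of norm $\sigma/\sqrt T$ with the following property. Every randomized optimizer that makes $T$ gradient queries and outputs $\hat\theta\in\mathcal U$ satisfies, for some $b\in\{0,b_T\}$,*
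$$\mathbb P_b\Big(L_b(\hat\theta)-\min_{\mathcal U}L_b\ge c\,T^{-p/(2p-2)}\Big)\ge\frac14 .$$
*The method of Theorem 2(b) attains this order, with any fixed confidence, uniformly over $|b|\le\sigma/\sqrt T$.*

The lower bound includes Adam, Signum and FOCUS. The optimal exponent depends only on the flatness $p$ of the floor. It is the same as for the convex function $|u|^p$ of one variable.

**Theorem 4 (Convergence of the parameters).**

*(a) Suppose $\sum_t\eta_t^2\log(e+1/\eta_t)<\infty$. Consider the event that $(\theta_t)$ is bounded and all its accumulation points are local minimizers. Almost surely on this event, $\theta_t$ converges.*

*(b) Start in a valley on which $G^2\le G_0^2(L-L^*)$. For every sufficiently small constant learning rate $\eta$, the exit time $S$ from $\mathcal U$ satisfies*
$$\mathbb P(S<\infty)\le C\eta,\qquad \mathbb E\sum_{t<S}\big(L(\theta_t)-L^*\big)\le C/\eta .$$
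*Almost surely on $\{S=\infty\}$, the iterates converge to a minimizer.*

Since $|\nabla L|^2\le C(L-L^*)$ on a valley, part (b) covers the multiplicative noise of Liu et al. (2025). It also covers minibatch noise for interpolating models with smooth nonnegative losses.

Part (a) covers $\eta_t\propto t^{-\gamma}$ for all $\gamma>1/2$, and its conclusion fails for $0<\gamma\le1/2$. To see this, take $L=(|\theta|^2-1)^2$ in the plane, $|\theta_0|=1$, small steps, and $g_t=\nabla L(\theta_t)\pm\theta_t^\perp$ with fair signs. The radius is deterministic and tends to one. The angle has independent symmetric increments of size $\asymp\eta_t$, so it does not converge.

## 4 Related works

**Valley-like loss landscapes.** Wei and Schwab (2019) and Li et al. (2022) describe the drift that noise induces along a valley. Wen et al. (2024) analyze learning rate schedules along a regular river. Fehrman et al. (2020) obtain rates near a manifold of minimizers with nondegenerate normal Hessian. Davis et al. (2024) exploit ravines under fourth-order growth with exact gradients. We allow arbitrary analytic singularities.

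**SGD under the Łojasiewicz inequality.** The exponent $1/(4\vartheta-1)$ is the best general one we know for plain SGD. Since $\vartheta\ge1-1/p$, it is at most $p/(3p-4)$. Fatkhullin et al. (2022) reach $1/(2\vartheta)$ by variance reduction, which needs a stronger oracle. Masiha et al. (2026) prove worst-case lower bounds over classes of smooth functions satisfying the inequality. These do not conflict with our bounds for a fixed analytic loss. Convergence of iterates was studied by Tadić (2015), and holds for $\gamma>2/3$ by Dereich and Kassing (2021) and Qiu et al. (2024). Those results also cover saddle points, which Theorem 4 does not.

**Convex techniques.** Rates under assumed star-convexity are well known (Gower et al., 2021). Our proof of Theorem 4 adapts the usual quasi-Fejér argument. The two-point tilt in Theorem 3 is standard (Ramdas and Singh, 2013; Zhu et al., 2016). The new part is that SGD attains this bound without convexity.

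**Singularity theory.** For isolated complex singularities, an exact Euler identity with a holomorphic vector field characterizes quasi-homogeneity (Saito, 1971). Our construction is close in spirit to Lipschitz stratification (Mostowski, 1985; Parusiński, 1994; Halupczok and Yin, 2018). Lemma A.2 and the idea of bounding logarithmic derivatives along tangent fields come from that literature. The maximal-volume selection in Lemma A.3 is Auerbach's classical device. We have not seen Theorem 1 elsewhere.

## 5 Discussion

In physics language, (1) is a virial identity. Measured along $\nabla V$, the energetic force at excess loss $\varepsilon$ is $\varepsilon\log(1/\varepsilon)$. The entropic force is at most of order $\eta\log(1/\eta)$. The two can therefore balance only when the loss is at most a constant times the temperature. The trade-off behind Zeno's paradox is real, but in a bounded analytic valley it costs no more, in the exponent, than it does for convex losses.

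The results have limits. The constants are not explicit and may grow quickly with dimension. Theorem 2 concerns a typical late iterate rather than the last one. Theorem 4(a) misses the Robbins–Monro condition by a logarithm. Valleys that run to infinity are not covered, including the unbounded toy loss of Liu et al. (2025) and the regime of growing logits behind the one-third law of Liu et al. (2026).

These limits suggest where slow scaling laws can come from. If well-tuned SGD descends a valley of an analytic model with an exponent below $1/2$, then the regime is pre-asymptotic or the valley is unbounded.

## A Construction of the potential

### A.1 Tools

"Subanalytic" means globally subanalytic. We use the following basic facts (van den Dries and Miller, 1996). Subanalytic sets admit cell decomposition and subanalytic choice functions. The frontier $\bar A\setminus A$ has smaller dimension than $A$. A subanalytic function is analytic outside a closed set of smaller dimension. We also use three classical theorems.

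**(T1) Uniformization and normal crossings** (Hironaka; see Bierstone and Milman, 1988, Theorems 0.1 and 4.4). A compact subanalytic set $X\subset\mathbb R^n\times(\mathbb{RP}^1)^m$ is covered by the images of finitely many cubes $[-1,1]^k$ under analytic maps into $X$, defined near the cubes. On each cube, each of the last $m$ coordinates is identically $0$, identically $\infty$, or of the form $y^\alpha\Phi(y)$. Here $\alpha\in\mathbb Z^k$ has all entries nonnegative or all nonpositive, and $\Phi$ is analytic and nowhere zero.

**(T2) Preparation** (Parusiński, 1994; Lion and Rolin, 1997). The domain of a subanalytic function $g(u',t)$ splits into finitely many cells. On each open cell,
$$g=a(u')\,s^r\,\Phi\big(b(u'),\,b_1(u')s^{1/m},\,b_2(u')s^{-1/m}\big),\qquad s=|t-\zeta(u')|>0 .$$
The coefficients and $\zeta$ are subanalytic, and $r\in\mathbb Q$. The argument of $\Phi$ stays in a compact set near which $\Phi$ is analytic and nowhere zero.

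**(T3) Puiseux with parameters** (Pawłucki, 1984). Let $h(u,t)$ be subanalytic on $U\times(0,1)$, with $U$ open and nonempty. There are a ball $U'\subset U$ and $t_0>0$ such that on $U'\times(0,t_0)$ either $h=0$ or $h=t^r\Phi(u,t^{1/m})$. Here $\Phi$ is analytic and nowhere zero near $\overline{U'}\times[0,t_0^{1/m}]$.

A **sheet** of dimension $j$ is a bounded set $A=\psi(U)\subset\mathbb R^d$, with $U\subset\mathbb R^j$ open. Up to a permutation of coordinates, $\psi(u)=(u,\bar\psi(u))$, and $\psi$ is analytic and subanalytic with bounded derivative. Points are sheets of dimension zero.

Every bounded subanalytic set of dimension $j$ is a finite union of sheets and a set of smaller dimension. Indeed, sort its smooth points by the largest coordinate minor of the tangent plane and apply cell decomposition.

We write $P_q$ for the orthogonal projection onto $T_qA$, and $P_q^\perp=I-P_q$. Gradients of functions on $A$ are tangential. The notation $X\lesssim Y$ means $X\le CY$ with $C$ independent of the points involved.

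A **family** on a manifold is a finite set $\mathcal G$ of analytic subanalytic functions on it. A tangent vector $v$ is called

- **$K$-Euler** if $|\partial_vg-\ell(g)|\le K|g|$ for all $g\in\mathcal G$;
- **$K$-neutral** if $|\partial_vg|\le K|g|$ for all $g\in\mathcal G$.

The difference of two $K$-Euler vectors at the same point is $2K$-neutral.

### A.2 Choice of the sheets

**Lemma A.1 (Euler vectors).** *Let $M$ be a bounded subanalytic analytic submanifold with a family $\mathcal G$. There is $K$ such that every point of $M$ has a $K$-Euler vector.*

*Proof.* Let $\Gamma$ be the graph of $(g)_{g\in\mathcal G}$, and apply (T1) to its closure. Given a point of $\Gamma$, choose a preimage $y$ in one of the cubes. Consider the curve $y_i(s)=y_i+s\,\ell(y_i)$. Since $\Gamma$ is open in its closure, the image of this curve lies in $\Gamma$ for small $|s|$. It therefore defines a tangent vector $v$ to $M$.

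Vanishing coordinates of $y$ remain zero along the curve. So if $g$ vanishes at the point, then $\partial_vg=0=\ell(g)$. Otherwise
$$\frac{\partial_vg}{g}=\sum_{\alpha_i\ne0}\alpha_i\log\frac1{|y_i|}+O(1)=\log\frac1{|g|}+O(1).$$
The constants are uniform over the finitely many cubes. ∎

**Lemma A.2 (Gradient bound).** *Let $A$ be a sheet of dimension $j\ge1$ with a family $\mathcal G$. There is a compact subanalytic $Z\subset\bar A$ of dimension less than $j$, containing $\bar A\setminus A$, such that*
$$|\nabla g(q)|\operatorname{dist}(q,Z)\lesssim|g(q)|\qquad(q\in A,\ g\in\mathcal G).$$

*Proof.* Apply (T2) to each $g\circ\psi$, once for each coordinate direction. On every open cell it gives $s\,|\partial_t(g\circ\psi)|\lesssim|g\circ\psi|$. Let $Y$ be the closure of the union of $\partial U$, all non-open cells and all graphs of the functions $\zeta$. Then $\dim Y<j$ and
$$|\nabla(g\circ\psi)(u)|\operatorname{dist}(u,Y)\lesssim|g(\psi(u))|.$$

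Let $Z$ be the closure of $\psi(Y\cap U)\cup(\bar A\setminus A)$. The segment from $u$ to its nearest point in $Y$ lies in $U$, except possibly for its endpoint. Its image has comparable length and ends in $Z$. Hence $\operatorname{dist}(\psi(u),Z)\lesssim\operatorname{dist}(u,Y)$. ∎

**Lemma A.3 (Transfer).** *Let $B$ be a sheet with a family $\mathcal G_B$, and let $A$ be a sheet. After deleting from $A$ a closed subanalytic set of smaller dimension, there is a family on $A$ with the following property. If $v$ is $K$-neutral at $q\in A$, then for all $x\in B\setminus\{q\}$ and $g\in\mathcal G_B$,*
$$|P_x^\perp v|\lesssim K|x-q|,\qquad |\langle\nabla g(x),v\rangle|\lesssim K\big(|g(x)|+|\nabla g(x)|\,|x-q|\big).\tag{4}$$

*Proof.* The case $\dim A=0$ is trivial. Call the following vectors the *constraints* of the pair $(q,x)$:
$$\frac{\nu}{|x-q|}\quad(\nu\text{ a unit normal to }B\text{ at }x),\qquad \frac{\nabla g(x)}{|g(x)|+|\nabla g(x)|\,|x-q|}\quad(g\in\mathcal G_B),$$
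with $0/0=0$. We must bound $\langle\xi,v\rangle$ for every constraint $\xi$.

*One moving point.* Let $x(\cdot):A\to B$ be differentiable near $q$. Its *associated functions* are the coordinates of $x(q)-q$ and the compositions $g(x(q))$, $g\in\mathcal G_B$. Suppose $v$ is $K$-neutral for them. Then $w=\partial_vx$ is tangent to $B$, and
$$|w-v|\le K|x-q|,\qquad |\langle\nabla g(x),w\rangle|\le K|g(x)|.$$
It follows that
$$|\langle\xi,v\rangle|\le K\quad\text{for every constraint }\xi\text{ of }(q,x(q)).\tag{5}$$

*Boundedness.* Let $\Xi(q)\subset T_qA$ consist of the projections $P_q\xi$ of all constraints of $(q,x)$, as $x$ varies. Suppose $\Xi(q)$ is unbounded for all $q$ in a nonempty open subset of $A$. Choose a subanalytic $x(q,t)$ that has a constraint with $|P_q\xi|\ge1/t$. Apply (T3) to its associated functions. On a smaller open set they satisfy $|\nabla_qh|\le K|h|$, with $K$ independent of small $t$. Then (5) gives $|P_q\xi|\le K$, a contradiction. We may thus delete a set of smaller dimension and assume that every $\Xi(q)$ is bounded.

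*Finitely many points suffice.* Let $r\le d$ be the dimension of the span of $\Xi(q)$. Choose $r$ elements of $\Xi(q)$ whose parallelepiped has at least half the supremal $r$-volume. By Cramer's rule, every element of $\Xi(q)$ is a linear combination of them with coefficients at most $2$ in absolute value.

Select corresponding points $x_1(q),\dots,x_d(q)\in B$ subanalytically, filling unused places with an arbitrary point of $B$. Delete a closed set of smaller dimension so that these maps are analytic. Take their associated functions as the family. By (5), every $K$-neutral $v$ satisfies $|\langle\xi,v\rangle|\le2dK$ for all $\xi\in\Xi(q)$. ∎

**Lemma A.4 (Ordered sheets).** *There are sheets $A_0=\{o\},A_1,\dots,A_m=\operatorname{int}\mathcal B$ contained in $\mathcal B$, with $\dim A_k<d$ for $k<m$, and families $\mathcal G_k$ with $f\in\mathcal G_m$, such that the following hold. Put $F_k=A_0\cup\dots\cup A_k$ and $F_{-1}=\emptyset$.*

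1. *For $k\ge1$ we have $\bar A_k\setminus A_k\subset F_{k-1}$, and $|\nabla g(q)|\operatorname{dist}(q,F_{k-1})\lesssim|g(q)|$ for $g\in\mathcal G_k$. In particular every $F_k$ is closed.*
2. *For $i<k$, (4) holds with $A=A_i$ and $B=A_k$.*
3. *The family $\mathcal G_k$ contains the entries of $D\psi$ and $D^2\psi$ for the parametrization of $A_k$.*

*Proof.* We choose the sheets in reverse order, keeping a subanalytic set that remains to be covered. Begin with $\operatorname{int}\mathcal B$, with the family consisting of $f$ and the functions in item 3. The set to be covered is the set $Z$ of Lemma A.2.

If the set to be covered has dimension $j$, split it into finitely many $j$-dimensional sheets and a remainder of smaller dimension. Treat these sheets one at a time. For each, apply Lemma A.3 with every previously chosen sheet as $B$. Unite the resulting families and add the functions in item 3. Then add the deleted sets, and the set $Z$ of Lemma A.2 if $j\ge1$, to the remainder.

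Shrinking $A$ or enlarging its family preserves (4). The remainder has dimension less than $j$, so the process ends. Finally add $\{o\}$ and reverse the order. The sheets need not be disjoint. ∎

### A.3 Proof of Theorem 1

Translations and the rescaling $V(x)=\kappa^{-2}\tilde V(\kappa x)$ preserve the statement. We may therefore assume that $\mathcal B$ lies in an open ball $\Omega$ of diameter less than $1/4$. It suffices to construct $V$ on $\Omega$ and then multiply it by a smooth cutoff equal to one near $\mathcal B$.

For $k=0,\dots,m-1$, write $F=F_k$ and $\lambda(x)=\operatorname{dist}(x,F)$. We construct $V\in C^1(\Omega)$ with the following properties, where the constant $C$ may depend on $k$.

- **(I1)** $V$ satisfies (2) and (3) on $\Omega$. Outside $F$ it is smooth, with $|\nabla^2V|\le C\log(1/\lambda)$.
- **(I2)** If $i\le k$ and $y\in A_i\setminus F_{i-1}$, then $\nabla V(y)$ is tangent to $A_i$ and $C$-Euler.
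- **(I3)** If $x\notin F$, then $\nabla V(x)$ is within $C\lambda(x)$ of the convex hull of
$$\{\nabla V(y)+\ell(x-y):\ y\in F,\ |x-y|\le C\lambda(x)\}.$$

For $k=0$ take $V(x)=\omega(|x-o|)$, whose gradient is $\ell(x-o)$. Now suppose $V$ has been constructed for $F=F_k$, and put $A=A_{k+1}$.

**Step 1: the gradient is almost correct on the next sheet.** Let $q\in A\setminus F$ and $y\in F$, with $|q-y|\lesssim\lambda(q)$. We claim that $w=\nabla V(y)+\ell(q-y)$ satisfies
$$|P_q^\perp w|\lesssim\lambda(q),\qquad P_qw\text{ is }O(1)\text{-Euler for }A.\tag{6}$$

Let $y\in A_i\setminus F_{i-1}$. Apply Lemma A.1 to $A_i\times A$, with both families and the coordinates of $q-y$. It gives Euler vectors $v_0$ at $y$ and $w_0$ at $q$. Since $|z_n|\log(|z|/|z_n|)\le|z|$ for each coordinate $z_n$ of a vector $z$, it also gives
$$w_0-v_0=\ell(q-y)+O(|q-y|).$$
Hence
$$w=w_0+(\nabla V(y)-v_0)+O(\lambda(q)).$$
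The middle term is neutral by (I2). By (4), $|P_q^\perp w|\lesssim\lambda(q)$, and for $g\in\mathcal G_{k+1}$,
$$|\langle\nabla g(q),w\rangle-\ell(g(q))|\lesssim|g(q)|+|\nabla g(q)|\lambda(q)\lesssim|g(q)|.$$
The last inequality is item 1 of Lemma A.4. This proves (6).

These estimates survive convex combinations and errors of size $O(\lambda(q))$. By (I3), **(6) also holds for $w=\nabla V(q)$**.

If $k+1=m$, this is (1) on the dense set $\operatorname{int}\mathcal B\setminus F$. By continuity (1) holds on $\mathcal B$, and the theorem follows. Otherwise we modify $V$ near $A$.

**Step 2: projection onto the sheet.** Items 1 and 3 of Lemma A.4 give, on $A\setminus F$,
$$|D^2\psi|\lesssim\lambda^{-1},\qquad|D^3\psi|\lesssim\lambda^{-2}.\tag{7}$$
Let $\rho(x)=\operatorname{dist}(x,A)$. For small $c>0$, consider the tube $\mathcal T=\{x\in\Omega:\rho(x)<c\lambda(x)\}$.

A nearest point $q\in\bar A$ to $x\in\mathcal T$ lies in $A\setminus F$, and $\lambda(q)\asymp\lambda(x)$. Write $q=\psi(u_0)$. The frontier of $A$ lies in $F$ and $D\psi$ is bounded, so $U$ contains the ball of radius $c_0\lambda(q)$ about $u_0$ for a small $c_0$. On this ball, $u\mapsto\frac12|x-\psi(u)|^2$ has Hessian
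$$M=D\psi^{\top}D\psi-\langle x-\psi(u),D^2\psi\rangle\succeq\tfrac12I,$$
provided $c\ll c_0\ll1$. All nearest points have parameters in this ball. Thus $q=\pi(x)$ is unique, and it is smooth by the implicit function theorem.

Put $z=x-\pi(x)$. Differentiating $D\psi^\top z=0$ gives $Du=M^{-1}D\psi^\top$. By (7),
$$|D\pi|+|Dz|\lesssim1,\qquad |DM|\lesssim\lambda^{-1}.$$

**Step 3: extension from the sheet.** For $q\in A\setminus F$ write $v(q)=P_q\nabla V(q)=D\psi\,b(q)$. By Step 1, $v$ is Euler for the entries of $D\psi$ and $D^2\psi$. These entries are $O(1)$ and $O(\lambda^{-1})$ respectively, so
$$|D^2\psi[b,\cdot]|\lesssim1,\qquad|D^3\psi[b,\cdot,\cdot]|\lesssim\lambda^{-1}\log(1/\lambda).\tag{8}$$

Let $e$ be a unit vector in parameter space. Differentiating $P\,D\psi=D\psi$ gives
$$(\partial_eP)v=P^\perp D^2\psi[e,b]=O(1).$$
Also $(\partial_eP)P^\perp\nabla V=O(1)$ by (6) and (7). Together with (I1), this gives $|Dv|\lesssim\log(1/\lambda)$. The entries of $b$ are among those of $v$, so $|Db|\lesssim\log(1/\lambda)$ as well.

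By the chain rule, $\nabla(V\circ\pi)=D\psi M^{-1}D\psi^\top D\psi\,b$. Hence
$$\nabla(V\circ\pi)(x)=v(q)+R(x),\qquad R=D\psi\,M^{-1}\langle z,D^2\psi[b,\cdot]\rangle.\tag{9}$$
From (7) and (8) we obtain $|R|\lesssim\rho$ and
$$|DR|\lesssim\frac\rho\lambda+1+\rho\big(|D^3\psi[b,\cdot,\cdot]|+|D^2\psi|\,|Db|\big)\lesssim\log\frac1\lambda .$$

Define on $\mathcal T$
$$W=V\circ\pi+\omega(\rho)-V,\qquad\text{so that}\qquad \nabla W=v(q)+R+\ell(z)-\nabla V(x).$$
By (6), (I1) and the bounds just proved,
$$|\nabla W|\lesssim\lambda\log(1/\lambda),\qquad\big|D\big(\nabla W-\ell(z)\big)\big|\lesssim\log(1/\lambda).\tag{10}$$

**Step 4: the logarithms cancel in $W$.** We claim that
$$|W|\lesssim\lambda^2.\tag{11}$$
This is clear if $\rho=0$. Otherwise write $x=q+\rho\nu$, with $\nu$ a unit normal at $q$. Put $x_s=q+s\nu$ for $0\le s\le\rho$, and $\lambda=\lambda(q)$.

Let $y$ be any point occurring in (I3) for $x_s$. Both $|x_s-y|$ and $|q-y|$ are comparable to $\lambda$, so
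$$\ell(x_s-y)=\ell(q-y)+s\nu\log(1/\lambda)+O(\lambda).$$
By (6), $\langle\nabla V(y)+\ell(q-y),\nu\rangle=O(\lambda)$. Thus (I3) gives
$$\langle\nabla V(x_s),\nu\rangle=s\log(1/\lambda)+O(\lambda).$$
Integrating over $s$,
$$V(x)-V(q)=\tfrac12\rho^2\log(1/\lambda)+O(\lambda^2)=\omega(\rho)+O(\lambda^2),$$
which is (11).

**Step 5: gluing.** Take a smooth $\chi:\Omega\setminus F\to[0,1]$ that equals $1$ where $\rho\le c'\lambda$ and vanishes where $\rho\ge c\lambda/2$. Here $c'>0$ is small, and we require $|\nabla\chi|\lesssim\lambda^{-1}$ and $|\nabla^2\chi|\lesssim\lambda^{-2}$. A fixed bump function of $\rho^2/\tilde\lambda^2$ has these properties, where $\tilde\lambda$ is the regularized distance to $F$ (Stein, 1970, Chapter VI). That function is smooth off $F$, with $\tilde\lambda\asymp\lambda$ and $|D^n\tilde\lambda|\lesssim\lambda^{1-n}$.

Set $V^+=V+\chi W$, with $\chi W=0$ outside $\mathcal T$. We check the three properties for $F^+=F\cup A$ and $\lambda^+=\min(\lambda,\rho)$.

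*(I1).* By (10) and (11), $|\chi W|\lesssim\lambda^2$, and $H=\nabla(\chi W)$ satisfies $|H|\lesssim\varphi(\lambda)$. So $V^+$ is $C^1$, and $\nabla V^+=\nabla V$ on $F$. Estimate (3) persists because $\lambda(x)\le|x-o|$.

On $\mathcal T$, the derivative of $H-\chi\ell(z)$ is $O(\log(1/\lambda))$. Off $A$, the derivative of $\chi\ell(z)$ is $O(\log(1/\rho))$. This gives the Hessian bound.

For (2), fix a small $c''>0$ and two points $x,x'$. If $|x-x'|\ge c''\lambda(x)$, then $|H(x)|+|H(x')|\lesssim\varphi(|x-x'|)$. Otherwise, either $H$ vanishes at both points or the segment between them lies in $\mathcal T$. On that segment $z$ is Lipschitz, and $\ell$ has modulus of continuity $O(\varphi)$. The derivative bounds above then give $|H(x)-H(x')|\lesssim\varphi(|x-x'|)$.

*(I2).* The gradient is unchanged on $F$. On $A\setminus F$ it equals $v(q)$, which is Euler by Step 1.

*(I3).* By (9),
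$$\nabla V^+(x)=(1-\chi)\nabla V(x)+\chi\big(\nabla V^+(q)+\ell(x-q)+R\big)+W\nabla\chi .$$
If $\rho<c'\lambda$, then $\chi=1$, $\nabla\chi=0$ and $|R|\lesssim\rho=\lambda^+$, as required. Otherwise $\lambda^+\asymp\lambda$. The first term is then covered by the old (I3), and $\chi R+W\nabla\chi=O(\lambda)$ by (11).

This completes the induction and the proof. ∎

## B Convergence proofs

The function $\varphi$ is increasing and concave. It satisfies $\varphi(r)\ge r$ and $\varphi(rs)\le2\varphi(r)\varphi(s)$. Any $V$ satisfying (2) obeys
$$|V(\theta+h)-V(\theta)-\langle\nabla V(\theta),h\rangle|\lesssim|h|\varphi(|h|)\lesssim\varphi(|h|^2).\tag{12}$$
Jensen's inequality therefore gives
$$\mathbb E[V(\theta_{t+1})\mid\mathcal F_t]\le V(\theta_t)-\eta_t\langle\nabla V,\nabla L\rangle(\theta_t)+C\varphi\big(\eta_t^2G(\theta_t)^2\big).\tag{13}$$

When a valley is fixed, we normalize $L^*=0$ and let $S$ be the exit time from $\mathcal U$. If the minimizer is unique, we put it at the origin.

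**Lemma B.1 (Exit bound).** *For $n\le\infty$ and a run starting in $\mathcal U$,*
$$\mathbb P(S\le n,\ S<\infty)\lesssim\mathbb E\sum_{t<n\wedge S}\eta_t^2|g_t|^2 .$$

*Proof.* The components of $\{L\le a\}$ are locally finite, so some neighborhood of $\mathcal U$ meets no other component. Interpolating between $L$ and the constant $a$ gives a smooth $\tilde L$ with bounded first and second derivatives. It equals $L$ near $\mathcal U$ and is at least $a$ outside $\mathcal U$.

For finite $n$, on $\{S\le n\}$, Taylor's formula gives
$$0<a-L(\theta_0)\le-\sum_{t<S}\eta_t\langle\nabla L(\theta_t),g_t-\nabla L(\theta_t)\rangle+C\sum_{t<S}\eta_t^2|g_t|^2 .$$
Apply Chebyshev's inequality to the stopped martingale and Markov's inequality to the second sum. The case $n=\infty$ follows by taking limits. ∎

**Lemma B.2 (Valley potential).** *There is a bounded $V\ge0$ satisfying (2) with $\langle\nabla V,\nabla L\rangle\ge\frac12\varphi(L)$ on $\mathcal U$. If the minimizer is unique, we can also ensure that $V(\theta)\lesssim|\theta|^2\log(e+1/|\theta|)$ on $\mathcal U$.*

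*Proof.* Apply Theorem 1 to $L$ on a ball containing a neighborhood of $\mathcal U$, with $o$ a minimizer. By (1), the required inequality holds where $L\le\varepsilon_0$, for some $\varepsilon_0>0$. On the rest of $\mathcal U$, $|\nabla L|$ is bounded below. Adding $NL^2$ to the potential adds $2NL|\nabla L|^2$ to the left side, so for large $N$ the inequality holds on all of $\mathcal U$.

In general, multiply by a smooth cutoff equal to one near $\mathcal U$ and add a constant. Suppose instead that the minimizer is unique. By (3), for large $N$ the potential is already nonnegative near $\mathcal U$ and has the stated upper bound. A cutoff alone then suffices. ∎

For this $V$ and a constant learning rate, put
$$Y_t=\mathbb E[V(\theta_t);\,t<S],\qquad m_t=\mathbb E[\varphi(L(\theta_t));\,t<S].$$
Since $V\ge0$, (13) yields
$$Y_{t+1}\le Y_t-\tfrac12\eta\,m_t+C\,\mathbb E\big[\varphi(\eta^2G(\theta_t)^2);\,t<S\big].\tag{14}$$

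**Proof of Theorem 2.** Let $\Lambda=\log(1/\eta)$. The last term in (14) is $O(\eta^2\Lambda)$. Let $t_0=\lceil T/2\rceil$, and let $\bar m$ be the average of $m_t$ over $t_0\le t<T$. Summing (14) gives
$$\bar m\lesssim\frac{Y_{t_0}}{\eta T}+\eta\Lambda .\tag{15}$$
We show in both cases that $Y_{t_0}\lesssim T\eta^2\Lambda$. In case (a) this is immediate, because $V$ is bounded and $T\eta^2\Lambda\asymp1$.

In case (b), $L\gtrsim|\theta|^p$ on $\mathcal U$, so $\varphi(L)\gtrsim|\theta|^p\log(e+1/|\theta|)$. We claim that on $\mathcal U$
$$(V/\Lambda)^{p/2}\lesssim\varphi(L)/\Lambda+\eta .$$
If $|\theta|\ge\eta$, this follows from Lemma B.2 and $\log(e+1/|\theta|)\lesssim\Lambda$. If $|\theta|<\eta$, the left side is $O(\eta^p)$.

With $y_t=Y_t/\Lambda$, Jensen's inequality and (14) now give
$$y_{t+1}\le y_t-c\eta\,y_t^{p/2}+C\eta^2 .$$
While $y_t$ exceeds a large multiple of $\eta^{2/p}$, it decreases by at least $\frac c2\eta y_t^{p/2}$ per step. By convexity, $y_t^{1-p/2}$ then increases by at least $c'\eta$ per step. Since $\eta T=\eta^{2/p-1}$, there is a time $t\le t_0$ with $y_t\lesssim\eta^{2/p}=T\eta^2$. Afterwards $y_t$ grows by at most $C\eta^2$ per step. Hence $y_{t_0}\lesssim T\eta^2$.

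Thus (15) gives $\bar m\lesssim\eta\Lambda$ in both cases. For fixed $K$ and large $T$ we have $\varphi(K\eta)\ge K\eta\Lambda/2$. By Markov's inequality,
$$\mathbb P\big(\tau<S,\ L(\theta_\tau)>K\eta\big)\lesssim1/K .$$
Finally, Lemma B.1 gives $\mathbb P(S\le T)\lesssim T\eta^2\to0$. ∎

**Proof of Theorem 3.** Let $\beta=\sigma/\sqrt T$. Fix $C_0$ such that $\min_{|\theta|=r}L\le C_0r^p$ for small $r$. Choose $r$ with $C_0r^{p-1}=\beta/2$. Let $y$ attain this minimum, and set $b_T=\beta y/r$. For large $T$ we have $y\in\mathcal U$ and $L_{b_T}(y)\le-\beta r/2$.

If $|\hat\theta|\le r/4$, the excess loss for $b=b_T$ is at least $\beta r/4$. If $|\hat\theta|>r/4$, the excess loss for $b=0$ is at least a constant times $r^p$. Both quantities have order $T^{-p/(2p-2)}$.

At every query, the two oracles differ by the constant shift $b_T$. The laws of the runs therefore have relative entropy $T\beta^2/(2\sigma^2)=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence
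$$\mathbb P_0(|\hat\theta|>r/4)+\mathbb P_{b_T}(|\hat\theta|\le r/4)\ge\tfrac12,$$
which proves the lower bound.

For $|b|\le\beta$, the likelihood ratio of the run has second moment $\exp(T|b|^2/\sigma^2)\le e$ under $\mathbb P_0$. So $\mathbb P_b(E)\le\sqrt{e\,\mathbb P_0(E)}$ for every event $E$. On $\mathcal U$, Young's inequality and $L\gtrsim|\theta|^p$ give
$$L_b(\theta)-\min_{\mathcal U}L_b\lesssim L(\theta)+\beta^{p/(p-1)} .$$
The uniform upper bound now follows from Theorem 2(b). ∎

**Lemma B.3 (One limit point).** *Let $S'$ be the exit time from a compact set $Q$, and suppose that*
$$\mathbb E\sum_{t<S'}\varphi(\eta_t^2|g_t|^2)<\infty.$$
*Almost surely, if $S'=\infty$ and all accumulation points are local minimizers, then $\theta_t$ converges.*

*Proof.* We first fix countably many potentials. Let $\mathcal B$ be a ball containing the unit neighborhood of $Q$. Let $c$ be one of the finitely many critical values of $L$ on $Q$, and let $n\ge1$. For $o\in Q$, let $V_o$ be given by Theorem 1 for $L-c$.

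By (3) there is $r_o<1/n$ such that $V_o$ has a positive minimum on the sphere of radius $r_o$ about $o$. Since $V_o(o)=0$, it is strictly below that minimum on a smaller open ball $B_o$ about $o$. Finitely many balls $B_o$ cover $Q$. Keep their potentials, for all $c$ and $n$.

For each kept potential, the martingale
$$\sum_{t<S'}\eta_t\langle\nabla V(\theta_t),g_t-\nabla L(\theta_t)\rangle$$
is bounded in $L^2$. The remainders in (12) are almost surely summable. So almost surely on $\{S'=\infty\}$, the sequence
$$V(\theta_t)+\sum_{s<t}\eta_s\langle\nabla V,\nabla L\rangle(\theta_s)\tag{16}$$
converges for every kept $V$. Moreover $\theta_{t+1}-\theta_t\to0$.

Fix such an outcome whose accumulation set $\Gamma$ consists of local minimizers. This set is compact and connected, so $L$ takes a single critical value $c$ on it. Also $L\ge c$ near $\Gamma$. Hence $L(\theta_t)-c$ is eventually nonnegative and tends to zero.

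By (1), for every kept potential belonging to this $c$, the summands in (16) are eventually nonnegative. Since $V$ is bounded, the series converges, and so does $V(\theta_t)$. Thus $V$ is constant on $\Gamma$.

Suppose $\operatorname{diam}\Gamma>2/n$. The set $\Gamma$ meets one of the balls $B_o$ kept for $c$ and $n$. By connectedness it also meets the corresponding sphere. Then $V_o$ is not constant on $\Gamma$, a contradiction. ∎

**Proof of Theorem 4.** For (a), let $Q$ be a closed ball of integer radius about the origin. Before the exit from $Q$,
$$\mathbb E[\varphi(\eta_t^2|g_t|^2)\mid\mathcal F_t]\lesssim\eta_t^2\log(e+1/\eta_t).$$
Apply Lemma B.3 to each of these countably many balls.

For (b), the last term in (14) is at most $2C\varphi(\eta^2G_0^2)\,m_t$. This is at most $\eta m_t/4$ for small $\eta$. Summing gives $\sum_tm_t\lesssim1/\eta$, which proves the bound on the total loss.

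Consequently $\mathbb E\sum_{t<S}\eta^2|g_t|^2\lesssim\eta$, and Lemma B.1 gives the exit bound. We also have
$$\mathbb E\sum_{t<S}\varphi(\eta^2|g_t|^2)\le2\varphi(\eta^2G_0^2)\sum_tm_t<\infty .$$
Almost surely on $\{S=\infty\}$, the loss tends to zero. All accumulation points are then minimizers in the interior of $\mathcal U$, and Lemma B.3 with $Q=\mathcal U$ completes the proof. ∎
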